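# SHARP ERROR BOUNDS FOR THE ITERATIVE METHOD FOR FAMILIES OF INVERSE STRONGLY-MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the almost cyclic method, with window $l$, for a consistent finite family of inverse strongly-monotone variational inequalities and fixed point problems in a Hilbert space. For every sequence of error bounds we find the worst-case accuracy of the best iterate, up to constant factors. In particular, Zaslavski's orders $l^3\epsilon^{-2}$ for the number of iterations and $l^{-3}\epsilon^2$ for the admissible error can be improved to $l^2\epsilon^{-2}$ and $l^{-2}\epsilon^2$, and no further. For periodic controls and averaged mappings we also bound the accuracy of every iterate, and two linear variational inequalities attain the order of this bound within two periods. In this case errors of size $(t+1)^{-p}$ guarantee that all but finitely many iterates are approximate solutions exactly when $p>3/4$, whereas they guarantee that most iterates are exactly when $p>1/2$. The extremal linear examples are infinite-dimensional, and their step size equals the constant of inverse strong monotonicity.

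**Keywords.** Computational error, Hilbert space, lower bound, nonexpansive mapping, variational inequality.

## 1. Introduction

Takahashi and Toyoda [11] proved the weak convergence of a method which solves a fixed point problem together with an inverse strongly-monotone variational inequality. Zaslavski [12] studied a version for a finite family of such problems, in which every member is used at least once in any $l$ consecutive steps. Under summable computational errors he showed that all but finitely many iterates are $\epsilon$-approximate common solutions. His bound on the number of exceptions has order $l^3\epsilon^{-2}$, once the errors are small. Under errors bounded by a constant of order $l^{-3}\epsilon^2$ he obtained one block of approximate solutions. He also raised the question of which set attracts the inexact iterates.

Here we determine how far these results can be improved. Let $M$ bound the initial distance to a common solution, and let $\Delta_t$ bound the error at step $t$. Constants may depend on the step-size bounds and the constants in the assumptions on the mappings. The lower bounds require that the constant $\alpha$ of inverse strong monotonicity be an admissible step size.

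In Section 4 we show that the worst-case accuracy of the best of the iterates $x_0,\dots,x_N$ has the order
$$\min\Big\{M,\ \min_{1\le n\le N} l\,n^{-1/2}(M+\Delta_0+\dots+\Delta_{n-1})\Big\}.$$
Three linear variational inequalities attain it. For families with two members, $l$ is replaced by $l^{1/2}$.

Section 5 contains the main result. For periodic controls and averaged mappings, the accuracy of $x_n$ is at most a constant times
$$M\min\{1,l(n+1)^{-1/4}\}+\sum_{t=0}^{n-1}\Delta_t\min\{1,l(n-t)^{-1/4}\}.$$
For each $l$, one pair of linear variational inequalities attains this order, within two periods, for all $n$, all $M$ and all error sequences.

Section 6 derives necessary and sufficient conditions on the errors. Section 7 treats errors bounded by $\delta\le M$ and iterates which stay within distance $M$ of the solution set. Such iterates visit the approximate solutions of accuracy $O(l(M\delta)^{1/2})$. In the periodic averaged case, the accuracy which they eventually maintain has the larger worst-case order $\min\{M,lM^{3/4}\delta^{1/4}\}$. We do not determine the accuracy of individual iterates of averaged mappings under nonperiodic controls.

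The closest earlier results concern a single mapping or linear subspaces. Liang, Fadili and Peyré [8] and Bravo, Cominetti and Pavez-Signé [2] bounded the residual of the inexact Krasnosel'skii–Mann iteration. Under a boundedness assumption, the estimate of [2] weights the errors by $(n-t)^{-1/2}$ and admits errors $O(t^{-p})$ with $p>1/2$. Applied to the product over one period, it controls the displacement over that period. Our example shows that it fails for the individual members of a family.

For exact cyclic projections onto $l$ subspaces, Evron et al. [5] bounded the root mean square distance to the subspaces by $O(ln^{-1/4})$. They also gave an example of order $ln^{-1/2}$, in which the number of subspaces grows with $l$. In that setting the exponent $1/4$ was later improved to $1/2$ [9, 10]. For inverse strongly-monotone mappings, we show that neither the exponent $1/4$ nor the factor $l$ can be improved.

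Several of our tools are known. The upper bound of Section 4 rests on the quasi-Fejér inequality [3]. Direct sums of nearly parallel lines [4] and damped rotations [6] are standard slow examples, and restarting exact trajectories from inexact iterates is a classical device [7].

## 2. Preliminaries

We use the notation of [12]. Fix $\alpha,\bar c\in(0,1)$, numbers $0<a\le b<2\alpha$ and an integer $l\ge2$. Let $U$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $B(x,\rho)$ for a closed ball, $d(x,D)$ for the distance to a set, and $P_K$ for the metric projection onto $K$.

Let $\mathcal L_1$ be a finite set of pairs $(F,K)$, where $K\subset U$ is nonempty, closed and convex, and $F:U\to H$ satisfies
$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\quad x,y\in U.\tag{2.1}$$
In [12] this inequality is stated on $K$ but used on $U$; see Proposition 3.2 there. Our examples have $K=U$, so they satisfy both readings. Let $\mathcal L_2$ be a finite set of mappings $T:U\to U$ such that
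$$\|Tx-z\|^2+\bar c\|x-Tx\|^2\le\|x-z\|^2,\quad x\in U,\ z\in\operatorname{Fix}(T).\tag{2.2}$$
The elements of the nonempty set $\mathcal L_1\cup\mathcal L_2$ are called *members*. For $\epsilon>0$ put
$$S(F,K)=\{z\in K:\ \langle Fz,\xi-z\rangle\ge0\text{ for all }\xi\in K\},$$
$$S_\epsilon(F,K)=\{z\in U:\ d(z,K)\le\epsilon,\ \langle Fz,\xi-z\rangle\ge-\epsilon\|\xi-z\|-\epsilon\text{ for all }\xi\in K\},$$
$$\operatorname{Fix}_\epsilon(T)=\{z\in U:\ \|z-Tz\|\le\epsilon\}.$$
We assume that the intersection $S$ of all the sets $S(F,K)$ and $\operatorname{Fix}(T)$ is nonempty.

A *control* is a sequence of mappings $A(t)$, $t\ge0$. Each $A(t)$ either belongs to $\mathcal L_2$ or equals $P_K(I-\lambda F)$ with $(F,K)\in\mathcal L_1$ and $\lambda\in[a,b]$. Every member must be used in any $l$ consecutive steps. A family together with a control is called a *problem*. Every $A(t)$ fixes every point of $S$.

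Some results need two further properties:

(P) $A(t+l)=A(t)$ for all $t$;

(N) every $T\in\mathcal L_2$ is averaged, in the sense that for all $x,y\in U$,
$$\|Tx-Ty\|^2+\bar c\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2.$$

Property (N) is vacuous for a family consisting only of variational inequalities.

As in [12], $x$ is an *$\epsilon$-approximate solution* if $d(x,S_\epsilon(F,K))\le\epsilon$ and $d(x,\operatorname{Fix}_\epsilon(T))\le\epsilon$ for all members. The *accuracy* $r(x)$ is the infimum of such $\epsilon$. The sets involved increase with $\epsilon$. Hence $x$ is an $\epsilon$-approximate solution whenever $r(x)<\epsilon$, and
$$|r(x)-r(y)|\le\|x-y\|,\qquad r(x)\le d(x,S).\tag{2.3}$$

Let $M>0$ and $\Delta=\{\Delta_t\}_{t\ge0}\subset[0,\infty)$. An *$(M,\Delta)$-orbit* is a sequence $\{x_t\}_{t\ge0}\subset U$ with
$$B(x_0,M)\cap S\ne\emptyset,\qquad\|x_{t+1}-A(t)x_t\|\le\Delta_t,\quad t\ge0.$$
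We regard the initial distance as one more error and put
$$\Delta_{-1}=M,\qquad R_n=\sum_{t=-1}^{n-1}\Delta_t.$$
We use the following constants, which we have not tried to optimize:
$$c=\min\Big\{\bar c,\frac12,\frac{2\alpha-b}{2b}\Big\},\quad\kappa=\max\{1,a^{-1}\},\quad C_1=\kappa c^{-1/2}+1,\quad C_2=90\kappa c^{-3/4},\quad\gamma=10^{-7}.$$

## 3. Auxiliary Results

**Lemma 3.1.** *Let $(F,K)\in\mathcal L_1$, $\lambda\in[a,b]$ and $T=P_K(I-\lambda F)$. For all $x,y\in U$,*
$$\|Tx-Ty\|^2+c\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2.\tag{3.1}$$
*Moreover, $Tx\in S_\epsilon(F,K)$ for every $\epsilon>\kappa\|x-Tx\|$.*

*Proof.* Put $G=I-\lambda F$. By (2.1),
$$\|Gx-Gy\|^2+\frac{2\alpha-\lambda}{\lambda}\|(I-G)x-(I-G)y\|^2\le\|x-y\|^2.$$
Since $P_K$ is firmly nonexpansive [1],
$$\|Tx-Ty\|^2+\|(G-T)x-(G-T)y\|^2\le\|Gx-Gy\|^2.$$
These relations and $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$ give (3.1).

Let $z=Tx$ and $\xi\in K$. Then $\langle Gx-z,\xi-z\rangle\le0$ and $z=Gz+\lambda Fz$. Therefore
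$$\lambda\langle Fz,\xi-z\rangle\ge\langle Gx-Gz,\xi-z\rangle\ge-\|x-z\|\,\|\xi-z\|.\qquad\square$$

**Lemma 3.2.** *Let $\{x_t\}$ be an $(M,\Delta)$-orbit and put $d_t=x_t-A(t)x_t$. If every member is used at one of the times $p,\dots,q$, then*
$$r(x_p)\le\kappa\sum_{t=p}^q\|d_t\|+\sum_{t=p}^{q-1}\Delta_t.$$

*Proof.* Let $\epsilon$ exceed the right-hand side, and let $p\le t\le q$. Both $x_t$ and $A(t)x_t$ lie in $B(x_p,\epsilon)$. If $T\in\mathcal L_2$ is used at time $t$, then $x_t\in\operatorname{Fix}_\epsilon(T)$. If $(F,K)$ is used, then $A(t)x_t\in S_\epsilon(F,K)$ by Lemma 3.1. $\square$

A linear operator $T$ is firmly nonexpansive if $\|Tx\|^2\le\langle Tx,x\rangle$ for all $x$, and then so is $I-T$. Examples are orthogonal projections and multiplication by a complex number $\mu$ with $|\mu|^2\le\operatorname{Re}\mu$, such as $\mu=e^{i\theta}\cos\theta$.

Suppose that $a\le\alpha\le b$ and that $T_1,\dots,T_m$ are linear and firmly nonexpansive. The operators $F_j=\alpha^{-1}(I-T_j)$ satisfy (2.1), and $P_H(I-\alpha F_j)=T_j$. By a *linear problem* we mean the family $\mathcal L_1=\{(F_j,H)\}_{j=1}^m$, with $\mathcal L_2=\emptyset$ and $U=H$, together with an $l$-periodic control taking the values $T_j$. It has properties (P) and (N), and $0\in S$.

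**Lemma 3.3.** *In a linear problem, $r(x)\ge\frac12\|x-T_jx\|$ for all $x$ and $j$.*

*Proof.* Let $z\in S_\epsilon(F_j,H)$. Taking $\xi=z-sF_jz$ and letting $s\to\infty$ gives $\|F_jz\|\le\epsilon$, so $\|z-T_jz\|\le\epsilon$. Since $I-T_j$ is nonexpansive, $d(x,S_\epsilon(F_j,H))\le\epsilon$ implies $\|x-T_jx\|\le2\epsilon$. $\square$

## 4. The Best Iterate under Arbitrary Errors

The two theorems of this section determine the accuracy which the method is certain to reach. For $L\ge1$ and $N\in\{1,2,\dots,\infty\}$ put
$$E_N(L)=\min\Big\{M,\ \inf_{1\le n\le N}R_n(L/n)^{1/2}\Big\}.$$

**Theorem 4.1.** *For every problem, every $(M,\Delta)$-orbit and every $n\ge0$,*
$$\sum_{t=0}^n r(x_t)^2\le C_1^2l^2R_n^2.\tag{4.1}$$
*Moreover, for every $N$,*
$$\inf_{0\le t\le N}r(x_t)\le3C_1E_N(L)\tag{4.2}$$
*with $L=l^2$. If the family has two members, then (4.2) holds with $L=l$.*

**Theorem 4.2.** *Let $a\le\alpha\le b$. Suppose that either $m=2$ and $L=l$, or $m=3\le l$ and $L=l^2$. There is a linear problem with $m$ members in a separable Hilbert space such that, for all $M$, $\Delta$ and $N$, some $(M,\Delta)$-orbit satisfies*
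$$r(x_t)\ge E_N(L)/160\quad\text{for all integers }0\le t\le N.$$

By (4.1), if the errors are summable, then at most $C_1^2l^2(M+\sum_{t\ge0}\Delta_t)^2\epsilon^{-2}$ iterates fail to be $\epsilon$-approximate solutions. If $n=\lceil(3C_1lM/\epsilon)^2\rceil$ and all errors are at most $M/n$, then one of $x_0,\dots,x_n$ is an $\epsilon$-approximate solution.

Both orders are optimal. Let $l\ge3$ and $\epsilon<M/160$. By Theorem 4.2, exact iterates can fail to be $\epsilon$-approximate solutions for all $t<(lM/(160\epsilon))^2$. If $\Delta_t=\delta$ for $t\ge0$, then $E_\infty(l^2)\ge\min\{M,2l(M\delta)^{1/2}\}$. So all iterates can fail once $\delta>6400\epsilon^2/(l^2M)$.

*Proof of Theorem 4.1.* Fix $n$. We may continue the orbit exactly after time $n$ and assume that $\Delta_t=0$ for $t\ge n$. Choose $u\in S\cap B(x_0,M)$. By (2.2) and (3.1),
$$\|A(t)x_t-u\|^2\le\|x_t-u\|^2-c\|d_t\|^2.$$
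Hence $\|x_t-u\|\le R_t$ and
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-c\|d_t\|^2+R_{t+1}^2-R_t^2.$$
Summation gives the first of the following inequalities, and the second is obvious:
$$\sum_{t\ge0}\|d_t\|^2\le c^{-1}R_n^2,\qquad\sum_{t\ge0}\Delta_t^2\le R_n^2.\tag{4.3}$$
By Lemma 3.2, $r(x_t)\le\sum_{j=0}^{l-1}(\kappa\|d_{t+j}\|+\Delta_{t+j})$. Minkowski's inequality and (4.3) yield (4.1). Together with $r(x_0)\le M$, this gives (4.2) for $L=l^2$.

Now suppose that there are two members and that $n\ge l$. The set $\{0,\dots,n-1\}$ contains at least $n/(2l)$ disjoint windows of length $l$. Each window contains a time $p$ such that both members are used in $\{p,p+1\}$. For this time,
$$r(x_p)\le\kappa(\|d_p\|+\|d_{p+1}\|)+\Delta_p.$$
By (4.3), the sum of $r(x_p)^2$ over these times is at most $4C_1^2R_n^2$. Thus $\min_{t\le n}r(x_t)\le3C_1R_n(l/n)^{1/2}$. For $n<l$ the same bound follows from $r(x_0)\le M$. $\square$

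*Proof of Theorem 4.2.* We first construct a block in $\mathbb C\times\mathbb R=\mathbb R^3$. Let $0<s\le1/10$ and $g_\pm=(\pm s,(1-s^2)^{1/2})$, and let $T_\pm$ be the orthogonal projection onto $\mathbb Rg_\pm$. For $x=(z,h)$,
$$\|x-T_+x\|^2+\|x-T_-x\|^2=2\|x\|^2-2s^2(\operatorname{Re}z)^2-2(1-s^2)h^2\ge2s^2\|x\|^2.\tag{4.4}$$

If $m=2$, one period applies $T_-$ exactly $l-1$ times and then $T_+$ once. It maps $g_+$ to $(1-2s^2)^2g_+$.

If $m=3$, put $p=\max\{1,\lfloor l/2\rfloor-1\}\ge l/5$ and
$$T_0(z,h)=(e^{i\pi/p}\cos(\pi/p)\,z,\ h).$$
For $l\ge4$, one period consists of $p$ applications of $T_0$, one of $T_-$, $p$ of $T_0$, and $l-2p-1$ of $T_+$, in this order. For $l=3$ we have $T_0=I$, and we use $T_0,T_-,T_+$. With $\beta=\cos^p(\pi/p)$,
$$T_\mp T_0^pg_\pm=(1-(1-\beta)s^2)g_\mp,\qquad 1-\beta\le p(1-\cos(\pi/p))\le\frac{\pi^2}{2p}\le\frac{25}l.$$

In both cases one period multiplies $g_+$ by a number in $[1-50s^2l/L,1]$.

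Let $H$ be the Hilbert sum of the blocks with $s=2^{-j}/10$, $j\ge0$, and let the operators act blockwise. Let $\{w^j_t\}$ be the exact orbit of $g_+$ in block $j$. Its norms are positive and nonincreasing. Bernoulli's inequality, applied to $4^jL/l$ periods, gives
$$1/2\le\|w^j_t\|\le1,\quad0\le t\le4^jL.\tag{4.5}$$

Given numbers $\delta_{t,j}\ge0$ with $\sum_j\delta_{t,j}\le\Delta_t$ for $t\ge-1$, define $x_n$ by its components
$$x_n^j=\sum_{t=-1}^{n-1}\delta_{t,j}\frac{w^j_n}{\|w^j_{t+1}\|}.$$
Then $\|x_0\|\le M$, and the $j$th component of $x_{n+1}-A(n)x_n$ has norm $\delta_{n,j}$. So this is an $(M,\Delta)$-orbit. By Lemma 3.3, (4.4) and (4.5),
$$r(x_n)\ge\frac{2^{-j}}{40}\sum_{t=-1}^{n-1}\delta_{t,j}\quad\text{whenever }n\le4^jL.\tag{4.6}$$

Write $E=E_N(L)$ and $R_{-1}=0$. Let $\delta_{t,j}$ be the length of
$$(R_t,R_{t+1}]\cap(2^{j-2}E,2^{j-1}E].$$
Given $n\le N$, take the least $j\ge0$ with $n\le4^jL$. If $j=0$, then $R_n\ge M\ge E$. If $j\ge1$, then $R_n\ge E(n/L)^{1/2}\ge2^{j-1}E$. In both cases the sum in (4.6) equals $2^{j-2}E$, and so $r(x_n)\ge E/160$. $\square$

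## 5. Individual Iterates under Periodic Control

An orbit which has reached an approximate solution may lose accuracy later. We now determine the size of this effect. Put
$$\phi(k)=\min\{1,lk^{-1/4}\},\qquad\Phi_n=\sum_{t=-1}^{n-1}\Delta_t\,\phi(n-t).$$

**Theorem 5.1.** *If (P) and (N) hold, then every $(M,\Delta)$-orbit satisfies $r(x_n)\le C_2\Phi_n$ for all $n\ge0$.*

**Theorem 5.2.** *Let $a\le\alpha\le b$. For every $l\ge2$ there is a linear problem with two members in a separable Hilbert space which has the following property. For all $M$, $\Delta$ and $n\ge0$, some $(M,\Delta)$-orbit, exact from time $n$ on, satisfies*
$$\max_{n<t<n+2l}r(x_t)\ge\gamma\Phi_n.$$

Thus, for exact iterates under (P) and (N) and for small $\epsilon/M$, the number of iterates with $r(x_t)>\epsilon$ is $O((lM/\epsilon)^2)$, but the index of the last one has the worst-case order $(lM/\epsilon)^4$.

### Proof of Theorem 5.1

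Extend $A$ periodically to all integers. Every $A(t)$ satisfies (3.1). A *trajectory* is a sequence $y=\{y_t\}_{t\ge s}\subset U$ with $y_{t+1}=A(t)y_t$. For a trajectory put
$$D_t(y)=(y_t-y_{t+1},\dots,y_{t+l-1}-y_{t+l})\in H^l,\qquad\rho_t(y)=\|y_t-y_{t+l}\|,$$
where $H^l$ carries the Hilbert norm.

**Lemma 5.3.** *Let $y,z$ be trajectories defined for $t\ge s$. Then $\|y_t-z_t\|$ and $\rho_t(y)$ are nonincreasing in $t$. For every integer $N\ge1$,*
$$\rho_{s+Nl}(y)\le\rho_s(z)+\Big(\frac l{cN}\Big)^{1/2}\|y_s-z_s\|.\tag{5.1}$$
*Moreover,*
$$\|D_s(y)-D_s(z)\|^2\le\frac2c\|y_s-z_s\|\,(\rho_s(y)+\rho_s(z)).\tag{5.2}$$

*Proof.* By (P), $\{y_{t+l}\}_{t\ge s}$ is also a trajectory. Both monotonicity statements therefore follow from nonexpansiveness. Put $w_j=D_{s+jl}(y)-D_{s+jl}(z)$. Summing (3.1) gives
$$c\sum_{j\ge0}\|w_j\|^2\le\|y_s-z_s\|^2.\tag{5.3}$$
Hence $\|w_j\|\le(cN)^{-1/2}\|y_s-z_s\|$ for some $j<N$. The components of $D_t(y)$ add up to $y_t-y_{t+l}$, so
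$$\rho_{s+jl}(y)\le\rho_{s+jl}(z)+l^{1/2}\|w_j\|.$$
Monotonicity now gives (5.1).

Apply (5.3) to $y$ and its shift by $l$, and then to $z$ and its shift. The triangle inequality yields
$$\Big(\sum_{j\ge0}\|w_j-w_{j+1}\|^2\Big)^{1/2}\le c^{-1/2}(\rho_s(y)+\rho_s(z)).$$
Since $w_j\to0$, we may write, as in the proof of Agmon's inequality,
$$\|w_0\|^2=\sum_{j\ge0}\langle w_j-w_{j+1},w_j+w_{j+1}\rangle.$$
The Cauchy–Schwarz inequality and (5.3) give (5.2). $\square$

Choose $u\in S\cap B(x_0,M)$. Put $x_t=u$ for $t<0$ and $\Delta_t=0$ for $t<-1$. Then $\|x_{t+1}-A(t)x_t\|\le\Delta_t$ for every integer $t$.

Fix $n\ge0$. For $j\ge0$ put
$$k_j=2^jl^4,\qquad\sigma_j=\sum_{t=n-k_{j+2}}^{n-1}\Delta_t,\qquad h_j=2^{-j/4}\sigma_j,\qquad\bar h_j=\sum_{i\ge j}2^{-(i-j)/4}h_i.$$
Let $y^j$ be the trajectory which starts from $x_{n-k_{j+1}}$ at time $n-k_{j+1}$. For large $j$ it is constantly equal to $u$. By nonexpansiveness,
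$$\|x_n-y^0_n\|\le h_0,\qquad\|y^j_t-y^{j+1}_t\|\le\sigma_j\quad(t\ge n-k_{j+1}).\tag{5.4}$$

Inequality (5.1), with $s=n-k_{j+1}$ and $N=2^jl^3$, gives
$$\rho_{n-k_j}(y^j)\le\rho_{n-k_{j+1}}(y^{j+1})+c^{-1/2}l^{-1}2^{-j/2}\sigma_j.$$
Summing these inequalities and using monotonicity, we get
$$\max\{\rho_n(y^j),\rho_n(y^{j+1})\}\le c^{-1/2}l^{-1}\sum_{i\ge j}2^{-i/2}\sigma_i=c^{-1/2}l^{-1}2^{-j/4}\bar h_j.$$
Now (5.2) with $s=n$, together with (5.4), shows that
$$l\,\|D_n(y^j)-D_n(y^{j+1})\|^2\le4c^{-3/2}h_j\bar h_j\le c^{-3/2}(h_j+\bar h_j)^2.$$
We have $D_n(y^j)=0$ for large $j$, and $\sum_{i\ge0}2^{-i/4}<7$. Therefore
$$l^{1/2}\|D_n(y^0)\|\le8c^{-3/4}\sum_jh_j.$$
By Lemma 3.2, $r(y^0_n)\le\kappa l^{1/2}\|D_n(y^0)\|$. In view of (2.3) and (5.4),
$$r(x_n)\le9\kappa c^{-3/4}\sum_jh_j.$$

The coefficient of $\Delta_t$ in $\sum_jh_j$ is the sum of $2^{-j/4}$ over all $j\ge0$ with $2^{j+2}l^4\ge n-t$. It is at most
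$$7\min\{1,2^{1/2}l(n-t)^{-1/4}\}\le10\,\phi(n-t).$$
Hence $r(x_n)\le C_2\Phi_n$. $\square$

### Proof of Theorem 5.2

One operator will transport the errors, with little loss, so that their components along a fixed vector $e$ add up at a prescribed time. The other will turn $e$ slowly through a full circle, passing a direction in which the first operator has a large residual.

If $l\ge16$, put
$$p=8\lfloor l/16\rfloor,\qquad\theta=2\pi/p,\qquad\mu=e^{i\theta}\cos\theta.$$
If $l<16$, put $p=1$ and $\mu=1/2$. In both cases let
$$q=l-p\ge p,\qquad\eta=|\mu|^{-1}-1,\qquad\beta=\mu^p=(1+\eta)^{-p}.$$
For $l\ge16$ we have $p\ge\max\{8,l/4\}$, $\eta\le\theta^2$ and $p\theta^2<5$. Consequently, in both cases,
$$0<\eta\le640\,l^{-2},\qquad\exp(-5)\le\beta<1.\tag{5.5}$$

Let $\nu$ be the probability measure $\pi^{-1}(1+\xi^2)^{-1}d\xi$ on $\mathbb R$. Regard $H_0=L^2(\nu;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\int x\bar y\,d\nu$. Let $e\in H_0$ be the constant function $1$, and put
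$$\tau(\xi)=(1+i\eta\xi)^{-1}.$$
This function is bounded and holomorphic in the lower half-plane. Poisson's formula at the point $-i$ gives
$$\int\tau^k\,d\nu=(1+\eta)^{-k},\quad k\ge0.\tag{5.6}$$

Let $H=H_0\oplus\mathbb Rf$, where $f$ is a new unit vector. Identify $s_1e+s_2f$, for real $s_1,s_2$, with the complex number $s_1+is_2$. Let $T_1$ be multiplication by $\mu$ on this plane and the identity on its orthogonal complement. Define
$$T_2(x+sf)=\bar\tau x,\quad x\in H_0,\ s\in\mathbb R.$$
Both operators are firmly nonexpansive, because $|\mu|^2\le\operatorname{Re}\mu$ and $|\tau|^2=\operatorname{Re}\tau$. One period of the control applies $T_1$ exactly $p$ times and then $T_2$ exactly $q$ times. Put
$$W=T_2^qT_1^p,\qquad y_k=(W^*)^ke.$$

**Lemma 5.4.** *For all integers $k,J\ge1$,*
$$\Big\|\sum_{j=0}^{J-1}y_{k+j}\Big\|\ge\frac J{405}\min\{\phi(kl),(l/J)^{1/2}\}.$$

*Proof.* Put $v=\tau^q$ and $v_0=(1+\eta)^{-q}\le\beta$. The operator $T_1^p$ multiplies $e$ and $f$ by the real number $\beta$. Hence
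$$W^*y=vy-(1-\beta)\langle vy,e\rangle e,\quad y\in H_0.$$
By (5.6), $\langle Q(v),e\rangle=Q(v_0)$ for every real polynomial $Q$. Thus $y_k=Q_k(v)$, where $Q_0=1$ and
$$Q_k(X)=XQ_{k-1}(X)-(1-\beta)v_0Q_{k-1}(v_0).$$
Taking $X=v_0$ gives $Q_k(v_0)=(\beta v_0)^k$. It follows that
$$y_k=v^k-(1-\beta)v_0\sum_{j=1}^k(\beta v_0)^{j-1}v^{k-j}.$$
Since $|v|\le1$, we have pointwise, for every $k$,
$$|y_k-v^k|\le\frac{(1-\beta)v_0}{1-\beta v_0}\le\frac\beta{1+\beta}\le\frac12.\tag{5.7}$$

Let $\omega=\min\{\frac12(kl)^{-1/2},(8Jl)^{-1}\}$, and suppose that $\eta|\xi|\le\omega$. Then
$$|v|^k\ge\exp(-kl\omega^2/2)\ge\frac78,\qquad|v^j-1|\le jq|\tau-1|\le Jl\omega\le\frac18\quad(0\le j<J).$$
Together with (5.7), this gives
$$\Big|\sum_{j=0}^{J-1}y_{k+j}(\xi)\Big|\ge J\Big(\frac78-\frac18-\frac12\Big)=\frac J4.$$
By (5.5), the measure of the set of such $\xi$ is
$$\frac2\pi\arctan\frac\omega\eta\ge\frac12\min\Big\{1,\frac\omega\eta\Big\}\ge\frac1{10240}\min\{\phi(kl)^2,l/J\}.$$
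The lemma follows because $4\cdot10240^{1/2}<405$. $\square$

In the next lemma we put $A(-1)=T_2$.

**Lemma 5.5.** *Let $-1\le s<n$ and $J\ge1$ be integers, and let $x_s\in H$. There is a continuation $x_{t+1}=A(t)x_t+\varepsilon_t$, with $\|\varepsilon_t\|\le\Delta_t$ for $s\le t<n$ and $\varepsilon_t=0$ for $t\ge n$, such that*
$$\frac1{Jl}\sum_{t\in G}r(x_t)\ge\gamma\sum_{t=s}^{n-1}\Delta_t\min\{\phi(n-t),(l/J)^{1/2}\}$$
*for a set $G\subset(n,n+(J+1)l)$ of $Jl$ consecutive integers.*

*Proof.* Choose $N$ with $n<Nl\le n+l$, and let $G=\{Nl,\dots,(N+J)l-1\}$. Define
$$z_{Nl}=\sum_{j=0}^{J-1}y_j,\qquad z_t=A(t)^*z_{t+1}\quad(-1\le t<Nl).$$
For any errors which vanish from time $n$ on,
$$\Lambda:=\sum_{j=0}^{J-1}\langle x_{(N+j)l},e\rangle=\langle x_{Nl},z_{Nl}\rangle=\langle x_s,z_s\rangle+\sum_{t=s}^{n-1}\langle\varepsilon_t,z_{t+1}\rangle.\tag{5.8}$$

Let $s\le t<n$ and $k=N-\lfloor(t+1)/l\rfloor$. Then $k\ge1$ and
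$$kl\le n-t+2l\le2\max\{n-t,l^4\},$$
so $\phi(kl)\ge2^{-1/4}\phi(n-t)$. The adjoints are contractions, so Lemma 5.4 gives
$$\|z_{t+1}\|\ge\|z_{(N-k)l}\|=\Big\|\sum_{j=0}^{J-1}y_{k+j}\Big\|\ge\frac J{500}\min\{\phi(n-t),(l/J)^{1/2}\}.\tag{5.9}$$
Take $\varepsilon_t=\pm\Delta_tz_{t+1}/\|z_{t+1}\|$, with the plus sign exactly when $\langle x_s,z_s\rangle\ge0$. By (5.8),
$$|\Lambda|\ge\sum_{t=s}^{n-1}\Delta_t\|z_{t+1}\|.\tag{5.10}$$

Let $t_0\ge Nl$ be a multiple of $l$. The preceding step is an exact application of $T_2$, so $x_{t_0}\in H_0$. If $l<16$, Lemma 3.3 applied to $T_1$ gives $r(x_{t_0})\ge|\langle x_{t_0},e\rangle|/4$. If $l\ge16$ and $p/8\le j\le3p/8$, the same lemma applied to $T_2$ gives
$$2r(x_{t_0+j})\ge|\langle x_{t_0+j},f\rangle|=\cos^j\theta\,\sin(j\theta)\,|\langle x_{t_0},e\rangle|\ge2^{-1/2}\beta\,|\langle x_{t_0},e\rangle|.$$
There are at least $l/16$ such indices $j$. By (5.5), in both cases,
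$$\sum_{t=t_0}^{t_0+l-1}r(x_t)\ge\frac l{7000}|\langle x_{t_0},e\rangle|.$$
Hence $\sum_{t\in G}r(x_t)\ge l|\Lambda|/7000$. The assertion now follows from (5.9) and (5.10). $\square$

Theorem 5.2 is the case $s=-1$, $x_{-1}=0$, $J=1$ of Lemma 5.5. $\square$

## 6. Inexact Iterates with Nonsummable Errors

We can now characterize the error sequences for which some, most, or all but finitely many iterates are approximate solutions.

**Theorem 6.1.** *Let $a\le\alpha\le b$, and fix $l\ge2$, $M$ and $\Delta$.*

1. *We have $\inf_tr(x_t)=0$ for all problems and all $(M,\Delta)$-orbits if and only if $\liminf_{n\to\infty}n^{-1/2}R_n=0$.*
2. *The set $\{t:r(x_t)>\epsilon\}$ has density zero for all $\epsilon>0$, all problems and all $(M,\Delta)$-orbits if and only if $n^{-1/2}R_n\to0$.*
3. *We have $r(x_t)\to0$ for all problems satisfying (P) and (N) and all $(M,\Delta)$-orbits if and only if*
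$$\lim_{n\to\infty}\sum_{t=0}^{n-1}\frac{\Delta_t}{(n-t)^{1/4}}=0.\tag{6.1}$$
4. *We have $r(x_t)\to0$ for all problems and all $(M,\Delta)$-orbits if and only if $\sum_t\Delta_t<\infty$.*

*In assertions 1–3 the condition is necessary already for linear problems with two members.*

*Proof.* Sufficiency follows from (4.1) in assertions 1, 2 and 4, and from Theorem 5.1 in assertion 3. We prove necessity.

1\. If the lower limit is positive, then $E_\infty(l)>0$, and Theorem 4.2 applies with $m=2$.

2\. Suppose that $\limsup n^{-1/2}R_n>\sigma>0$. Choose $0=n_0<n_1<\cdots$ with $n_1\ge l$ and $R_{n_i}-R_{n_{i-1}}\ge\sigma n_i^{1/2}$. Choose integers $j_i\ge1$ with $2n_i\le4^{j_i}l<8n_i$. In the construction for Theorem 4.2 with $m=2$, put $\delta_{t,j_i}=\Delta_t$ for $n_{i-1}\le t<n_i$, and let all other $\delta_{t,j}$ vanish. By (4.6),
$$r(x_n)\ge\frac\sigma{40}(l/8)^{1/2},\quad n_i\le n\le2n_i.$$
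These times have upper density at least $1/2$.

3\. Suppose that the sum in (6.1) exceeds $2\sigma>0$ for infinitely many $n$. Use the problem of Theorem 5.2, with $x_0=0$. Assume that $x_0,\dots,x_s$ have been chosen. The terms with $t<s$ in (6.1) tend to zero, so for some $n>s$,
$$\sum_{t=s}^{n-1}\Delta_t\phi(n-t)\ge\sum_{t=s}^{n-1}\Delta_t(n-t)^{-1/4}\ge\sigma.$$
Lemma 5.5 with $J=1$ extends the orbit to time $n+2l$ so that $r(x_t)\ge\gamma\sigma$ for some $t\in(n,n+2l)$. Repeating this step gives $\limsup r(x_t)\ge\gamma\sigma$.

4\. Let $U=H=\mathbb R^2$, and let the only member be the following discontinuous mapping $T$:

- if $s\in(0,1)$ is rational with reduced denominator $q$, then $T(s,0)=((1-1/q)s,0)$;
- if $s\ge1$, then $T(s,0)=(s/2,s/2)$;
- at all other points $T=0$.

We have $\operatorname{Fix}(T)=\{0\}$ and $\langle Tx,x-Tx\rangle\ge0$, so (2.2) holds. The set $\operatorname{Fix}_\epsilon(T)$ lies within distance $\epsilon$ of the first axis. Hence $r(s/2,s/2)\ge1/4$ for $s\ge1$.

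In the first case above, the reduced denominator of $(1-1/q)s$ is $q^2$. So any number of exact steps from $(s,0)$ decreases the first coordinate by at most $\sum_{j\ge0}q^{-2^j}\le2/q$.

Assume that $\sum\Delta_t=\infty$, and start from $0$. While the first coordinate is below $1$, use each positive $\Delta_t$ to increase it by an amount in $[\Delta_t/2,\Delta_t]$. Choose the amount so that the result is rational with reduced denominator at least $8/\Delta_t$. The applications of $T$ before the next nonzero error take back at most $\Delta_t/4$. The orbit therefore reaches a point $(s,0)$ with $s\ge1$. Two exact steps lead to $(s/2,s/2)$ and then to $0$, where we begin again. Thus $\limsup r(x_t)\ge1/4$. $\square$

For nonincreasing errors, (6.1) is equivalent to $\Delta_t=o(t^{-3/4})$. Indeed, the sum in (6.1) is then at least $n^{3/4}\Delta_{n-1}$. For the converse, note that the sums $\sum_{t=1}^{n-1}t^{-3/4}(n-t)^{-1/4}$ are bounded.

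Consider in particular periodic families of variational inequalities with $a\le\alpha\le b$ and $\Delta_t=(t+1)^{-p}$. There are three regimes.

- If $p>3/4$, then for every $\epsilon>0$ all but finitely many iterates are $\epsilon$-approximate solutions.
- If $1/2<p\le3/4$, the exceptions have density zero, but there can be infinitely many.
- If $p\le1/2$, then for small $\epsilon$ every iterate can be an exception.

For $p\ge1$, the condition $\sum\Delta_t^p<\infty$ implies (6.1) exactly when $p<4/3$. For $p<4/3$, apply Hölder's inequality to a tail of $\Delta$. For $p=4/3$, and hence for larger $p$, use the uniform boundedness principle and the fact that $\{k^{-1/4}\}\notin\ell^4$.

## 7. Inexact Iterates with Errors Bounded by a Constant

Let $0<\delta\le M$. We consider sequences in $U$ such that
$$\|x_{t+1}-A(t)x_t\|\le\delta,\qquad B(x_t,M)\cap S\ne\emptyset,\quad t\ge0.\tag{7.1}$$
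The second condition is automatic if $U$ has diameter at most $M$. Let $\pi(\epsilon)$ be the upper density of $\{t:r(x_t)>\epsilon\}$, and put
$$\epsilon_*=\min\{M,\ lM^{3/4}\delta^{1/4}\}.$$
For the periodic averaged case, the following result describes the approximate solutions which attract all such sequences. It also gives the worst-case proportion of exceptional iterates at smaller values of $\epsilon$.

**Theorem 7.1.**

1. *For every problem, every sequence satisfying (7.1) and every $\epsilon>0$,*
$$\pi(\epsilon)\le4C_1^2\,l^2M\delta\,\epsilon^{-2}.$$
2. *If in addition (P) and (N) hold, then $r(x_n)\le4C_2\epsilon_*$ for all $n\ge M/\delta$.*
3. *Let $a\le\alpha\le b$ and $0<\epsilon\le\gamma\epsilon_*/4$. For the problem of Theorem 5.2 there is a sequence in $B(0,M)$ which satisfies (7.1) and*
$$\pi(\epsilon)\ge\frac{\gamma^4}{5120\,C_1^2}\min\{1,\ l^2M\delta\,\epsilon^{-2}\}.$$

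*Proof.* Every tail of a sequence satisfying (7.1) is an orbit of the correspondingly shifted control, with the same $M$ and with errors at most $\delta$.

Put $k=\lceil M/\delta\rceil\le2M/\delta$. By (4.1), the sum of $r(x_t)^2$ over any $k$ consecutive times is at most $4C_1^2l^2M^2$. This proves assertion 1.

For $n\ge k$, apply Theorem 5.1 to the tail starting at time $n-k$. It gives
$$r(x_n)\le C_2l\Big(Mk^{-1/4}+\frac43\delta k^{3/4}\Big)\le4C_2lM^{3/4}\delta^{1/4}.$$
Since also $r(x_n)\le M$, assertion 2 follows.

For assertion 3 put instead
$$k=\lfloor M/\delta\rfloor,\qquad\zeta=\frac{4\epsilon}{\gamma M},\qquad J=\lfloor l\zeta^{-2}\rfloor.$$
Then $M/2\le k\delta\le M$ and $\zeta\le\phi(k)\le1$. Moreover, $J\ge l/(2\zeta^2)$ and $(l/J)^{1/2}\ge\zeta$.

We construct the sequence in rounds. A round starts at a time $s$ with $x_s=0$. Apply Lemma 5.5 with $n=s+k$ and $\Delta_t=\delta$. The iterates stay in $B(0,M)$, and
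$$\sum_{t\in G}r(x_t)\ge Jl\,\gamma k\delta\zeta\ge2\epsilon Jl.$$
Inequality (4.1), applied to the exact orbit of $x_n$, gives $\sum_{t\in G}r(x_t)^2\le C_1^2l^2M^2$. Let $Z$ be the number of $t\in G$ with $r(x_t)>\epsilon$. By the Cauchy–Schwarz inequality,
$$2\epsilon Jl\le\epsilon Jl+Z^{1/2}C_1lM,$$
and hence
$$Z\ge\frac{\epsilon^2J^2}{C_1^2M^2}\ge\frac{\gamma^2}{32C_1^2}Jl.$$

From time $n+(J+1)l$ on, use each error to shorten the vector $A(t)x_t$ by $\delta$, or to replace it by $0$ if its norm is less than $\delta$. After $k+1$ such steps the iterate is $0$, and the next round begins.

Every round has length $2k+1+(J+1)l\le5\max\{k,Jl\}$. Therefore
$$\pi(\epsilon)\ge\frac{\gamma^2}{160C_1^2}\min\{1,Jl/k\}.$$
Finally, $Jl/k\ge\gamma^2l^2M\delta/(32\epsilon^2)$, which gives assertion 3. $\square$
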